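\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{combelow}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\title{On the Noise Tolerated by Monotone Dynamics with Correction Term in $\R^n$: a Pathwise Reduction to Planar Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dynamics with correction term attached to a maximally monotone operator on $\R^n$ that has a zero. The correction parameter stays between two positive constants, and the noise is an arbitrary continuous path. We prove that the energy estimate which It\^o's formula gives in expectation for martingale noise holds path by path, with a constant polynomial in $n$, once the noise intensity is measured by a deterministic seminorm of Fourier type. For a constant correction parameter and $n\geq 2$ this is a characterization: up to such a constant, a path satisfies the estimate for all monotone operators if and only if it does so for planar rotations. We deduce convergence of the trajectory to a zero, and ergodic rates, under a condition that requires neither absolute integrability nor a martingale structure. For fractional Brownian noise with Hurst index $H$ and amplitude $(1+t)^{-a}$ in dimension $n\geq2$, almost sure convergence holds for all such operators if and only if $a>\max\{H,1/2\}$. For subdifferentials it suffices to control the increments of the noise, and we show that this fails for monotone Lipschitz continuous operators. Finally, we prove corresponding bounds and convergence results for the Optimistic Gradient Descent Ascent and Extragradient methods with constant step size.
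\end{abstract}

\section{Introduction}\label{sec1}

Let $M:\R^n\rightrightarrows\R^n$ be maximally monotone. We consider the problem
\begin{align}\label{eq:zero}
0\in M(x),
\end{align}
whose solution set $\zer M$ is assumed throughout to be nonempty. Convex minimization and convex-concave minimax problems are the standard examples.

For single-valued Lipschitz continuous $M$, Bo\cb{t} and Schindler \cite{BS24} modelled noisy evaluations by the following stochastic version of the Newton-like flow of Attouch and Svaiter \cite{AS11}:
\begin{align}\tag{SDE-M}\label{eq:SDE}
d\big(X(t)+\mu(t)M(X(t))\big)=-(\gamma(t)-\dot\mu(t))M(X(t))\,dt+\sigma(t,X(t))\,dW(t).
\end{align}
Their convergence theorem and ergodic rates rest on one energy estimate. If $Z:=X+\mu M(X)$, $x^*\in\zer M$ and $\|\sigma\|_F\leq\sigma_*$, then
\begin{align}\label{eq:ito}
\E\left(\|Z(t)-x^*\|^2+2\int_0^t(\gamma-\dot\mu)\big(\langle M(X),X-x^*\rangle+\mu\|M(X)\|^2\big)ds\right)\leq\|Z(0)-x^*\|^2+\sigma_*^2t.
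\end{align}
Thus noise acting for a time $t$ costs a distance of order $\sqrt t$ only. The proof uses that $\int\langle Z-x^*,\sigma\,dW\rangle$ has mean zero. It gives no information when the noise has long memory, is deterministic, or is correlated with the operator.

We ask which property of a single noise path is responsible for \eqref{eq:ito}. Taking $\int_0^t(\gamma-\dot\mu)\,ds$ as the new time variable, and replacing the stochastic integral by an arbitrary continuous path $w:\R_+\to\R^n$, we arrive at
\begin{align}\tag{DE-M}\label{eq:DE}
\begin{cases}
Z(t)=X(t)+\mu(t)V(t),\qquad V(t)\in M(X(t)),\\[1mm]
Z(t)=Z_0-\displaystyle\int_0^tV(s)\,ds+w(t)-w(0)\qquad\forall t\geq0.
\end{cases}
\end{align}
We assume throughout that $\mu$ is continuous and that
\begin{align}\label{eq:mu}
0<\mu_{\rm low}\leq\mu(t)\leq\mu_{\rm up}<+\infty\qquad\forall t\geq0.
\end{align}

One obstruction is visible at once. If $M$ is a multiple of the rotation by $\frac\pi2$ in a plane, then a small oscillating path $w$ can drive the system at resonance. Our main result says that, up to a factor depending on the dimension, this is the only obstruction, however nonlinear $M$ may be.

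\subsection{Related works}

Convergence to a point of a possibly non-isolated solution set is classically obtained under one of two hypotheses. The first is absolute summability, or integrability, of the errors \cite{Roc76,Com01,FP26}. The second is a martingale structure. It underlies the continuous time results of \cite{MFA,BS24,BS25,GPS26}, the analysis of stochastic extragradient methods in \cite{HIMM20,YL26}, and the recent last-iterate bounds for stochastic Krasnosel'ski\u{\i}--Mann iterations in \cite{CCP26,TCS26}. Nonsummable errors are treated in \cite{LMT26}, where Tikhonov regularization is used to compute approximate solutions.

Pathwise noise conditions go back to Kushner and Clark \cite{KC78}; see also \cite{WCK96}. They give convergence to an attracting point or set, but not to a single point of a continuum of solutions. Tadi\'c \cite{Tad15} obtains single-limit convergence for gradient methods by means of a \L{}ojasiewicz inequality. Long-range dependent noise is studied in \cite{AB12} for systems with a stable equilibrium. Monotone inclusions driven by continuous paths are well posed when the domain has interior points \cite{Cep98}, with estimates that depend on the operator. In robust control, Paganini \cite{Pag96} described white noise by deterministic correlation and spectral constraints in order to analyze linear systems.

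There is also an elementary way to exploit cancellation in \eqref{eq:DE}: subtract the tail $w(t)-w(\infty)$ from $Z$ and absorb it in the term $\mu\|V\|^2$. This requires the tail to be square-integrable in time. For fractional noise of amplitude $(1+t)^{-a}$ it requires $a>H+\frac12$, whereas the true threshold turns out to be $\max\{H,\frac12\}$. We are not aware of an earlier deterministic version of \eqref{eq:ito} that is uniform over monotone operators.

\subsection{Our contributions}

In Section~\ref{sec2} we prove the pathwise estimate, Theorem~\ref{thm:main}. For constant $\mu$ it implies the following. If
\[
\Big\|\int_s^te^{\ii\omega u}\,dw(u)\Big\|\leq\sigma\sqrt{\mu+t-s}\qquad\text{for all }0\leq s<t\leq T\text{ and }|\omega|\leq1/\mu,
\]
then, for every $M$ and every $x^*\in\zer M$,
\[
\|Z(T)-x^*\|^2+2\int_0^T\big(\langle V,X-x^*\rangle+\mu\|V\|^2\big)dt\leq\Big(\|Z_0-x^*\|+800\,n^3\sigma\sqrt{\mu+T}\Big)^2.
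\]
The actual hypothesis is weaker, and for $n\geq2$ it is necessary up to a factor depending on $n$. If $M$ is a subdifferential, only $\omega=0$ is needed. The proof shows that, along any trajectory, $M$ is close on average to a skew-symmetric affine map, in a norm adapted to that trajectory. We then compare \eqref{eq:DE} with a linear system of the same form, chosen after the whole trajectory is known.

In Section~\ref{sec3} we derive convergence and ergodic rates. For random noise the exceptional null set does not depend on the operator. We determine the exact threshold for fractional Brownian noise. We also construct a path in $\R^3$ under which the trajectories of every subdifferential with a zero converge, while a trajectory of a monotone Lipschitz continuous operator with a zero is unbounded. In Section~\ref{sec4} we treat the Optimistic Gradient Descent Ascent (OGDA) and Extragradient (EG) methods.

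Our constant depends on $n$, unlike that in \eqref{eq:ito}. It must grow at least like $\sqrt n$ (Remark~\ref{rem:dim}), and we do not claim that $n^3$ is optimal. For It\^o noise our criterion covers every square-integrable power law, but not every square-integrable amplitude.

\section{Continuous time system: the pathwise energy estimate}\label{sec2}

Let $M_\mu:=\frac1\mu(\Id-(\Id+\mu M)^{-1})$ be the Yosida approximation. As in \cite{BS24}, the first line of \eqref{eq:DE} is equivalent to $V=M_\mu(Z)$ and $X=Z-\mu V$. The map $(t,z)\mapsto M_{\mu(t)}(z)$ is continuous and $\frac1{\mu_{\rm low}}$-Lipschitz in $z$. The Cauchy--Lipschitz theorem, applied to $Z-w$, therefore gives a unique continuous solution $(Z,X,V)$ for every $Z_0\in\R^n$. By monotonicity,
\begin{align}\label{eq:minty}
\|X(t)-x^*\|^2+\mu(t)^2\|V(t)\|^2\leq\|Z(t)-x^*\|^2\qquad\forall x^*\in\zer M.
\end{align}

Integrals of Lipschitz functions against $dw$ are defined by integration by parts. For a symmetric positive definite matrix $P$ we write $\|x\|_P:=\langle Px,x\rangle^{1/2}$.

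\begin{defi}\label{def:gauge}
Fix $h>0$ and let $\mathbb D$ be the closed disc $\{\lambda\in\CC:\re\lambda\geq h|\lambda|^2\}$. For a compact interval $I\subseteq\R_+$ set
\[
[w]_I:=\sup_{\substack{s,t\in I,\ s<t\\ \lambda\in\mathbb D}}\frac{\big\|\int_s^te^{-\lambda(t-u)}\,dw(u)\big\|}{\sqrt{h+t-s}},\qquad
[w]^0_I:=\sup_{s,t\in I,\ s<t}\frac{\|w(t)-w(s)\|}{\sqrt{h+t-s}}.
\]
For a closed, possibly unbounded, interval $I$ set
\[
\eps_I(w):=\inf\sum_j\sqrt{h+|I_j|}\;[w]_{I_j},
\]
where the infimum runs over the locally finite subdivisions of $I$ into compact intervals $I_j$. Define $\eps^0_I(w)$ in the same way from $[w]^0$. In statements about \eqref{eq:DE} we always take $h:=\mu_{\rm up}$.
\end{defi}

The quantity $\eps_I(w)$ increases with $I$. If $\eps_{\R_+}(w)<+\infty$, then $\eps_{[s,+\infty)}(w)\to0$ as $s\to+\infty$. Fine subdivisions show that $\eps_I(w)$ is at most the total variation of $w$ on $I$.

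For $a\geq0$, the function $u\mapsto e^{-a(t-u)}$ on $[s,t]$ is an average of indicator functions of intervals $[s',t]$. Since $|\lambda|\leq1/h$ on $\mathbb D$, this gives
\begin{align}\label{eq:fourier}
[w]_I\leq\sup_{\substack{s,t\in I,\ s<t\\ |\omega|\leq1/h}}\frac{\big\|\int_s^te^{\ii\omega u}\,dw(u)\big\|}{\sqrt{h+t-s}}.
\end{align}
For the same reason, restricting the definition of $[w]_I$ to real $\lambda$ gives exactly $[w]^0_I$.

Our first lemma is an analogue, for an arbitrary probability measure on a monotone graph, of the Korn--Poincar\'e inequality for functions of bounded deformation \cite{TS80}. The normalization in its proof is due to Lewis \cite{Lew78}.

\begin{lem}\label{lem:korn}
Let $X,V$ be bounded random vectors in $\R^n$ with $V\in M(X)$ a.s., and put $D:=\E\langle V-\E V,X-\E X\rangle$. Then $D\geq0$, and for every $\eta>0$ there are a skew-symmetric matrix $B$ and a symmetric positive definite matrix $P$ such that
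\begin{align}\label{eq:korn}
\E\|X-\E X\|_P+\E\|V-\E V-B(X-\E X)\|_{P^{-1}}\leq7n\sqrt D+\eta.
\end{align}
If $M=\partial f$ for a proper, convex and lower semicontinuous $f$, one can take $B=0$.
\end{lem}

\begin{proof}
Translating the graph of $M$, we may assume that $\E X=\E V=0$. Let $(X',V')$ be an independent copy of $(X,V)$. The variable $\Delta:=\langle V-V',X-X'\rangle$ is nonnegative and has mean $2D$. Moreover,
\[
\Gamma:=\langle V,X'\rangle+\langle V',X\rangle=\E(\Delta\,|\,X,V)+\E(\Delta\,|\,X',V')-\Delta-\E\Delta.
\]
Hence $\E|\Gamma|\leq8D$. This is the only use of monotonicity.

It now suffices to show that the infimum of the left-hand side of \eqref{eq:korn} over $B$ and $P$ is at most $n\sqrt{6\E|\Gamma|}$. Add to $X$ a small independent nondegenerate centered Gaussian vector. By Jensen's inequality this can only increase the left-hand side, and it changes $\E|\Gamma|$ arbitrarily little. We may therefore assume that $X$ has a density and finite second moment.

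The map $T\mapsto\E\|TX\|$ is then a norm on matrices, so it attains its minimum on $\{\det T=1\}$. Let $T$ be a minimizer. Differentiating along $e^{sR}T$ for trace-free matrices $R$ shows that $\E\big(TX(TX)^\top/\|TX\|\big)$ is a multiple of the identity. After rescaling $T$, the vectors
\[
\widetilde X:=TX,\qquad\widetilde V:=T^{-\top}V,\qquad\Phi:=n\widetilde X/\|\widetilde X\|
\]
satisfy $\E\|\widetilde X\|=1$, $\|\Phi\|=n$ and $\E(\Phi\widetilde X^\top)=\Id$. This change of variables leaves $\Gamma$ unchanged. With $F:=\E(\Phi\widetilde V^\top)$ we obtain
\[
Y:=\E(\Gamma\Phi'\,|\,X,V)=\widetilde V+F\widetilde X,\qquad\E\|Y\|\leq n\E|\Gamma|.
\]
The symmetric part of $F$ is $S:=\frac12(F+F^\top)=\frac12\E(Y\Phi^\top)$, so $\|S\|_F\leq\frac12n^2\E|\Gamma|$. By the Cauchy--Schwarz inequality,
\[
\E\|S\widetilde X\|\leq\Big(\E\frac{\|S\widetilde X\|^2}{\|\widetilde X\|}\Big)^{1/2}=\frac{\|S\|_F}{\sqrt n}.
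\]
The matrix $\widetilde B:=S-F$ is skew-symmetric and $\widetilde V-\widetilde B\widetilde X=Y-S\widetilde X$. Thus $\E\|\widetilde V-\widetilde B\widetilde X\|\leq\frac32n^2\E|\Gamma|$. For $B:=T^\top\widetilde BT$ and $P:=s^2T^\top T$, the left-hand side of \eqref{eq:korn} is at most $s+\frac{3}{2s}n^2\E|\Gamma|$. Taking the infimum over $s>0$ proves the claim.

If $M=\partial f$, use instead $\Delta:=f(X')-f(X)-\langle V,X'-X\rangle$, which is bounded, nonnegative and has mean $D$. The same centering identity now holds with $\Gamma:=\langle V,X'\rangle$, so $\E|\Gamma|\leq4D$. With this $\Gamma$ we have $Y=\widetilde V$, and the argument applies with $\widetilde B=0$.
\end{proof}

The second lemma bounds the dissipation of a linear system at every time. A pointwise bound is needed because \eqref{eq:korn} is only an $L^1$ estimate. The step \eqref{eq:hankel} is the classical bound of an impulse response by its Hankel singular values; see \cite{GCP88}.

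\begin{lem}\label{lem:linear}
Let $A\in\R^{n\times n}$ satisfy $\langle Az,z\rangle\geq h\|Az\|^2$ for all $z\in\R^n$. Let $z(t)=-\int_0^tAz(s)\,ds+w(t)-w(0)$ and $\sigma:=[w]_{[0,T]}$. Then
\[
\langle Az(t),z(t)\rangle\leq(3n^2\sigma)^2\quad\text{and}\quad\|z(t)\|\leq5n\sigma\sqrt{h+T}\qquad\forall t\in[0,T].
\]
If $A$ is symmetric, the same holds with $\sigma:=[w]^0_{[0,T]}$.
\end{lem}

\begin{proof}
We work in $\CC^n$ and put $C:=(A+A^*)^{1/2}$. By Schur's theorem there is an orthonormal basis $b_1,\dots,b_n$ such that each $E_l:=\operatorname{span}(b_1,\dots,b_l)$ is $A$-invariant. The corresponding eigenvalues $\lambda_l$ lie in $\mathbb D$, and they are real if $A$ is symmetric. Let $\Pi_l$ be the orthogonal projection onto $E_l$, with $E_0:=\{0\}$. Since $\Pi_{l-1}A^*b_l=0$, we have
\begin{align}\label{eq:schur}
Ab_l=\lambda_lb_l+\Pi_{l-1}C^2b_l,\qquad\|Cb_l\|^2=2\re\lambda_l.
\end{align}

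Set $u_l(t):=\int_0^te^{-\lambda_l(t-s)}\,b_l^*dw(s)$ and $f_l:=u_lCb_l$. By definition, $|u_l|\leq\sigma\sqrt{h+T}$. If $a:=\re\lambda_l>0$, then $h\leq1/a$. Splitting $[0,t]$ backwards into intervals of length at most $1/a$ gives
\[
\|f_l(t)\|\leq\sqrt{2a}\sum_{j\geq0}e^{-j}\sigma\sqrt{2/a}\leq4\sigma.
\]
If $a=0$, then $f_l=0$.

Let $A_l:E_{l-1}\to E_{l-1}$ and $C_l:E_{l-1}\to\CC^n$ be the restrictions of $A$ and $C$, so that $A_l+A_l^*=C_l^*C_l$. By \eqref{eq:schur} and linearity,
\[
z=\sum_{l=1}^n(u_lb_l+y_l),\qquad\text{where}\quad\dot y_l=-A_ly_l-C_l^*f_l,\quad y_l(0)=0.
\]
We have $\frac d{dt}\|y_l\|^2=-\|C_ly_l\|^2-2\re\langle f_l,C_ly_l\rangle\leq\|f_l\|^2$. Hence $\|y_l\|\leq4\sigma\sqrt T$, which proves the bound on $\|z\|$.

Next, $\frac d{ds}\|e^{-sA_l}\|_F^2=-\|C_le^{-sA_l}\|_F^2$, so $\int_0^\infty\|C_le^{-sA_l}\|_F^2\,ds\leq l-1$. The same holds with $A_l^*$ in place of $A_l$. Consequently,
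\begin{align}\label{eq:hankel}
\int_0^\infty\|C_le^{-sA_l}C_l^*\|\,ds\leq2\int_0^\infty\|C_le^{-sA_l}\|_F\,\|C_le^{-sA_l^*}\|_F\,ds\leq2(l-1).
\end{align}
Variation of constants yields $\|Cy_l\|\leq8(l-1)\sigma$. Therefore $\|Cz\|\leq4\sigma\sum_{l=1}^n(2l-1)=4n^2\sigma$, and $\langle Az,z\rangle=\frac12\|Cz\|^2\leq8n^4\sigma^2$.
\end{proof}

The next proposition replaces It\^o's formula. When $w$ is absolutely continuous, the quantity $\mathcal N$ below equals $\int_s^t\langle Z-x^*,dw\rangle$. No relation between $Z$ and $X$ is imposed, so that the result also applies to algorithms. Subtracting a linear response to the noise is a standard device \cite{DPZ92}. Here the linear system is supplied by Lemma~\ref{lem:korn}.

\begin{prop}\label{prop:key}
Let $X,V:[s,t]\to\R^n$ be bounded and measurable with $V(u)\in M(X(u))$, and let $Z(u)=Z(s)-\int_s^uV+w(u)-w(s)$ on $[s,t]$. For $x^*\in\R^n$ put
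\[
\rho:=\max_{[s,t]}\|Z-x^*\|,\qquad Q:=\int_s^t\Big(h\|V\|^2+\frac1h\|Z-X\|^2\Big)du,\qquad b:=126\,n^3\eps_{[s,t]}(w).
\]
Then
\begin{align}\label{eq:key}
\mathcal N:=\frac12\|Z(t)-x^*\|^2-\frac12\|Z(s)-x^*\|^2+\int_s^t\langle V,Z-x^*\rangle\,du\leq b\big(\rho+\sqrt Q+b\big).
\end{align}
If $M$ is a subdifferential, $\eps$ may be replaced by $\eps^0$.
\end{prop}

\begin{proof}
The quantity $\mathcal N$ is additive over subdivisions, while $\rho$ and $Q$ can only decrease on subintervals. It is thus enough to prove \eqref{eq:key} for the trivial subdivision. We may assume that $[s,t]=[0,T]$, $x^*=0$, $w(0)=0$ and $\mathcal N\geq0$. Put $\sigma:=[w]_{[0,T]}$, $\epsilon:=\sigma\sqrt{h+T}$ and $U:=Z-X$. A bar denotes the average over $[0,T]$. Note that
\begin{align}\label{eq:means}
\|w(T)\|\leq\epsilon,\qquad\|\overline Z\|\leq\rho,\qquad T\|\overline V\|\leq2\rho+\epsilon.
\end{align}

\emph{Step 1: the comparison system.} Let $\mathcal D:=\int_0^T\langle V-\overline V,X-\overline X\rangle\,du\geq0$ and $\eta>0$. Lemma~\ref{lem:korn}, for the uniform distribution on $[0,T]$, gives $B$ and $P$ such that $r:=V-\overline V-B(X-\overline X)$ satisfies
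\begin{align}\label{eq:kornT}
\int_0^T\big(\|X-\overline X\|_P+\|r\|_{P^{-1}}\big)du\leq7n\sqrt{T\mathcal D}+\eta.
\end{align}
Set $G:=B+P$, and let $(z,x,v)$ solve the linear system with correction term
\[
z=x+hv,\qquad v=Gx,\qquad z(u)=-\int_0^uv+w(u).
\]
Here $v=Az$ with $A:=G(\Id+hG)^{-1}$, and $\langle Az,z\rangle=\|x\|_P^2+h\|Az\|^2$. By Lemma~\ref{lem:linear}, on $[0,T]$,
\begin{align}\label{eq:lin}
0\leq\langle v,z\rangle=\|x\|_P^2+h\|v\|^2\leq(3n^2\sigma)^2,\qquad\|z\|\leq5n\epsilon.
\end{align}

\emph{Step 2: cancellation of the skew-symmetric part.} The difference $Z-z$ is absolutely continuous with derivative $v-V$. Hence
\[
\frac12\|Z(T)-z(T)\|^2-\frac12\|Z(0)\|^2=-\int_0^T\langle V-v,Z-z\rangle\,du.
\]
Expanding, and dropping the terms $-\frac12\|z(T)\|^2$ and $-\int_0^T\langle v,z\rangle\,du$, we get
\[
\mathcal N\leq\langle Z(T),z(T)\rangle+\int_0^T\big(\langle V,z\rangle+\langle v,Z\rangle\big)du.
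\]
Since $\langle B(X-\overline X),x\rangle+\langle Bx,X-\overline X\rangle=0$, the integrand equals
\[
\Big(\langle\overline V,z\rangle+\langle v,\overline Z\rangle\Big)+\big\langle h(V-\overline V)+U-\overline U,v\big\rangle+\Big(\langle r,x\rangle+\langle Px,X-\overline X\rangle\Big).
\]
We estimate the integrals of these three terms. By \eqref{eq:means}, \eqref{eq:lin} and $\int_0^Tv=w(T)-z(T)$, the first is at most $5n\epsilon(2\rho+\epsilon)+6n\epsilon\rho$. By \eqref{eq:lin} and the Cauchy--Schwarz inequality, the second is at most $3n^2\epsilon\sqrt{2Q}$. By \eqref{eq:kornT} and \eqref{eq:lin}, the third is at most $21n^3\epsilon\sqrt{\mathcal D}+3n^2\sigma\eta$. Also $\langle Z(T),z(T)\rangle\leq5n\epsilon\rho$. None of these bounds involves $B$ or $P$. Letting $\eta\to0$ and writing $k:=21n^3\epsilon$, we obtain
\begin{align}\label{eq:N}
\mathcal N\leq k\big(\rho+\epsilon+\sqrt Q+\sqrt{\mathcal D}\big).
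\end{align}

\emph{Step 3: closing the estimate.} By the definition of $\mathcal N$ and \eqref{eq:means},
\[
\mathcal D=\int_0^T\langle V,Z\rangle\,du-T\langle\overline V,\overline Z\rangle-\int_0^T\langle V-\overline V,U-\overline U\rangle\,du\leq\mathcal N+\frac{\rho^2}2+(2\rho+\epsilon)\rho+\frac Q2.
\]
Thus $\sqrt{\mathcal D}\leq\sqrt{\mathcal N}+2\rho+\epsilon+\sqrt Q$. Inserting this in \eqref{eq:N} and using $k\sqrt{\mathcal N}\leq\frac12(k^2+\mathcal N)$ gives
\[
\mathcal N\leq k\big(6\rho+4\sqrt Q+4\epsilon+k\big)\leq6k\big(\rho+\sqrt Q+6k\big),
\]
as claimed. For a subdifferential we take $B=0$. Then $A$ is symmetric, and the whole proof works with $\sigma:=[w]^0_{[0,T]}$.
\end{proof}

\begin{thm}\label{thm:main}
Let $w$ be continuous, let $\mu$ satisfy \eqref{eq:mu}, and set $c_n:=800\,n^3\sqrt{\mu_{\rm up}/\mu_{\rm low}}$.
\begin{enumerate}[(i)]
\item For every maximally monotone $M$ on $\R^n$, every $x^*\in\zer M$ and all $0\leq s<t$, every solution of \eqref{eq:DE} satisfies
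\begin{align}\label{eq:main}
\|Z(t)-x^*\|^2+2\int_s^t\big(\langle V,X-x^*\rangle+\mu\|V\|^2\big)du\leq\big(\|Z(s)-x^*\|+c_n\,\eps_{[s,t]}(w)\big)^2.
\end{align}
In particular, this holds with $[w]_{[s,t]}\sqrt{\mu_{\rm up}+t-s}$ in place of $\eps_{[s,t]}(w)$.
\item If $M$ is a subdifferential, then \eqref{eq:main} holds with $\eps^0$ in place of $\eps$.
\item Conversely, let $n\geq2$, let $\mu$ be constant, and let $I$ be a compact interval. Suppose that for every skew-symmetric matrix $M$ of rank at most two and all $s<t$ in $I$, the solution started from $Z(s)=0$ satisfies $\|Z(t)\|\leq\sigma\sqrt{\mu+t-s}$. Then $[w]_I\leq\sqrt n\,\sigma$.
\end{enumerate}
\end{thm}

\begin{proof}
(i), (ii) Put $R:=\|Z(s)-x^*\|$ and $q:=\mu_{\rm up}/\mu_{\rm low}$. Let $S^2$ be the maximum of the left-hand side of \eqref{eq:main} as its endpoint ranges over $[s,t]$. We have
\[
\langle V,Z-x^*\rangle=\langle V,X-x^*\rangle+\mu\|V\|^2,
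\]
and both terms are nonnegative. Hence $\rho\leq S$ and $Q\leq2h\int_s^t\|V\|^2du\leq qS^2$. Proposition~\ref{prop:key}, applied on every $[s,t']\subseteq[s,t]$, gives
\[
S^2\leq R^2+4\sqrt q\,bS+2b^2.
\]
It follows that $S\leq4\sqrt q\,b+\sqrt{R^2+2b^2}\leq R+6\sqrt q\,b$, which implies the claim.

(iii) Fix $s<t$ in $I$ and set $F(\lambda):=\int_s^te^{-\lambda(t-u)}dw(u)\in\CC^n$. For $j\neq l$, identify the $(j,l)$ coordinate plane with $\CC$. Let $M$ be multiplication by $\ii\omega$ on this plane and zero on its orthogonal complement. On the plane, $M_\mu$ is multiplication by $\lambda=\ii\omega/(1+\ii\mu\omega)$, and the corresponding component of $Z(t)$ is $F_j(\lambda)+\ii F_l(\lambda)$. As $\omega$ runs through $\R$, $\lambda$ runs through $\partial\mathbb D\setminus\{1/\mu\}$. Exchanging $j$ and $l$, we obtain
\[
|F_j(\lambda)\pm\ii F_l(\lambda)|\leq\sigma\sqrt{\mu+t-s}\qquad\forall\lambda\in\partial\mathbb D.
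\]
The same bound therefore holds for each $|F_j|$ on $\partial\mathbb D$, and on $\mathbb D$ by the maximum principle.
\end{proof}

\begin{rmk}\label{rem:dim}
The constant in (i) cannot be independent of $n$. Let $\mu$ be constant and $\R^n=\CC^d$. Take $M=\operatorname{diag}(\ii\omega_j)$ and $\dot w_j(t)=e^{-\ii\omega_jt}$, where $\omega_j=2\pi j/T$ for $j=1,\dots,d$. For $Z_0=0$, the explicit solution gives $\|Z(T)\|\sim\sqrt d\,T$ as $T\to+\infty$. Bessel's inequality gives $[w]_{[0,T]}\leq\sqrt{T/2}$. Hence any admissible constant is at least $\sqrt n$ for even $n$.
\end{rmk}

\section{Continuous time system: convergence and ergodic rates}\label{sec3}

\subsection{Deterministic noise}

\begin{lem}\label{lem:conv}
Let $Z,X,V$ satisfy the assumptions of Proposition~\ref{prop:key} on every compact subinterval of $\R_+$. Suppose that $Z$ is bounded, that $V$ and $Z-X$ are square-integrable on $\R_+$, and that $\eps_{\R_+}(w)<+\infty$. Then $Z(t)$ converges to a zero of $M$. For a subdifferential it suffices that $\eps^0_{\R_+}(w)<+\infty$.
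\end{lem}

\begin{proof}
There are times $s_k\to+\infty$ such that $V(s_k)\to0$, $Z(s_k)-X(s_k)\to0$, and $Z(s_k)$ converges to some $x^*$. The graph of $M$ is closed, so $x^*\in\zer M$. By monotonicity, $\langle V,Z-x^*\rangle\geq\langle V,Z-X\rangle$, and the right-hand side is integrable. Since $\eps_{[s_k,+\infty)}(w)\to0$, inequality \eqref{eq:key} gives
\[
\sup_{t\geq s_k}\|Z(t)-x^*\|^2\leq\|Z(s_k)-x^*\|^2+o(1)\longrightarrow0\qquad\text{as }k\to+\infty.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:conv}
Let $(Z,X,V)$ solve \eqref{eq:DE} under \eqref{eq:mu}, and let $x^*\in\zer M$.
\begin{enumerate}[(i)]
\item For all $t>0$,
\begin{align}\label{eq:ergodic}
\frac1t\int_0^t\big(\langle V,X-x^*\rangle+\mu\|V\|^2\big)ds\leq\frac{\big(\|Z_0-x^*\|+c_n\,\eps_{[0,t]}(w)\big)^2}{2t}.
\end{align}
\item If $\eps_{\R_+}(w)<+\infty$, then $X(t)$ converges to a zero of $M$, $V(t)\to0$, and the averages in \eqref{eq:ergodic} are $\mathcal O(1/t)$ as $t\to+\infty$.
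\item If $M$ is $\kappa$-strongly monotone with $\kappa>0$ and $\ell:=2(\mu_{\rm up}+1/\kappa)$, then for all $t>0$
\[
\|X(t)-x^*\|\leq2^{-\lfloor t/\ell\rfloor}\|Z_0-x^*\|+4c_n\sqrt{\mu_{\rm up}+\ell}\;[w]_{[0,t]}.
\]
\end{enumerate}
For a subdifferential, all statements hold with $\eps^0$ and $[w]^0$.
\end{thm}

\begin{proof}
Statement (i) is contained in \eqref{eq:main}. Under the assumption of (ii), \eqref{eq:main} shows that $Z$ is bounded and that $V$ and $Z-X=\mu V$ are square-integrable. Lemma~\ref{lem:conv} and \eqref{eq:minty} then give (ii).

For (iii), put $\epsilon:=c_n\sqrt{\mu_{\rm up}+\ell}\,[w]_{[0,t]}$. The integrand in \eqref{eq:main} is at least
\[
\kappa\|X-x^*\|^2+\mu\|V\|^2\geq\frac2\ell\|Z-x^*\|^2.
\]
So each interval $[s,s+\ell]\subseteq[0,t]$ contains a time at which $\|Z-x^*\|\leq\frac12(\|Z(s)-x^*\|+\epsilon)$. Restarting \eqref{eq:main} from that time gives $\|Z(s+\ell)-x^*\|\leq\frac12\|Z(s)-x^*\|+\frac32\epsilon$. We iterate this, apply \eqref{eq:main} on the last incomplete interval, and use \eqref{eq:minty}.
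\end{proof}

\begin{rmk}
Let $\varsigma:[1,+\infty)\to\R_+$ be nonincreasing. Convergence holds for all $M$ and all paths satisfying $[w]_{[t,2t]}\leq\varsigma(t)$ for $t\geq1$ if and only if
\[
\int_1^{+\infty}\frac{\varsigma(t)}{\sqrt t}\,dt<+\infty.
\]
Sufficiency follows from (ii) with the dyadic subdivision. For necessity, take $M=0$ and let $\dot w(t)$ be $\varsigma(t)t^{-1/2}$ times a unit vector.
\end{rmk}

The correction term makes the drift $M_\mu$ cocoercive, like the gradient of a smooth convex function. The next result shows that it nevertheless does not give monotone operators the tolerance to noise that gradients have.

\begin{prop}\label{prop:counter}
Let $\mu$ be constant. There are a monotone and $\frac1{2\mu}$-Lipschitz continuous operator $M:\R^3\to\R^3$ with $M(0)=0$ and a continuous path $w$ with $\eps^0_{\R_+}(w)<+\infty$ such that \eqref{eq:DE} has an unbounded trajectory $X$.
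\end{prop}

\begin{proof}
Write the points of $\R^3$ as $(y,u)\in\CC\times\R$. For $\alpha\in(0,1]$ define $N_\alpha$ on $\{u\geq0\}$ by $N_\alpha(y,u):=0$ if $|y|\leq\alpha u$, and
\[
N_\alpha(y,u):=s(\zeta,-\alpha)\qquad\text{if }y=(\alpha u-\ii s)\zeta\text{ with }s>0,\ |\zeta|=1.
\]
This map is continuous and $\|N_\alpha(y,u)\|\leq2|y|$. The vector $(v_1,v_2):=N_\alpha(y,u)$ belongs to the normal cone of the convex set $\{|y|\leq\alpha u\}$ at the point $(y+\ii v_1,u)$. Since $(v_1,v_2)\mapsto(\ii v_1,0)$ is skew-symmetric, $N_\alpha$ is monotone.

Put $\alpha_j:=4^{-j^2}$ for $j\geq0$ and $s_j:=\alpha_{j-1}/2$ for $j\geq1$. Choose $\omega_j>0$ recursively so small that, with $T_j:=1/(\omega_j\alpha_js_j)$,
\[
\omega_j\leq4^{-j}\alpha_js_j,\qquad\omega_{j+1}\leq\omega_j/2,\qquad\omega_{j+1}T_j\leq2^{-j}.
\]
Let $N:=\sum_{j\geq1}\omega_jN_{\alpha_j}$, and let $M$ be the Yosida approximation with parameter $2\mu$ of a maximally monotone extension of $N$.

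Subdivide $\R_+$ into consecutive intervals $I_1,I_1',I_2,I_2',\dots$ with $|I_j|=T_j$ and $|I_j'|=1$. Define a continuous curve $Y=(y,u)$ as follows. On $I_j$, the coordinate $u$ increases linearly from $j$ to $j+1$, and
\[
y(t):=(\alpha_ju(t)-\ii s_j)e^{-\ii\omega_jt}.
\]
On $I_j'$, the curve is affine. Set
\[
V:=N(Y),\qquad X:=Y+2\mu V,\qquad Z:=Y+3\mu V,\qquad w(t):=Z(t)+\int_0^tV.
\]
Then $V=M(X)$, so $(Z,X,V)$ solves \eqref{eq:DE}. On $I_j\cup I_j'$ we have $|y|\leq\alpha_{j-1}u\leq2$. There the terms of $N$ with index less than $j$ vanish, and $\|V\|\leq8\omega_j$. In particular, $X$ is unbounded.

On $I_j$ we have $\omega_jN_{\alpha_j}(Y)=\omega_js_j(e^{-\ii\omega_jt},-\alpha_j)$. Hence, up to an additive constant,
\[
w(t)=\big(\alpha_ju(t)e^{-\ii\omega_jt},0\big)+3\mu V(t)+\int^t\sum_{l>j}\omega_lN_{\alpha_l}(Y).
\]
The first term is bounded by $(j+1)\alpha_j$ and is $2(j+1)\alpha_j\omega_j$-Lipschitz continuous. Its seminorm $[\,\cdot\,]^0_{I_j}$ is therefore at most $2(j+1)\alpha_j\sqrt{\omega_j}$. The seminorms of the other two terms are $\mathcal O(\omega_j)$ and $\mathcal O(\omega_{j+1}\sqrt{T_j})$. Thus
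\[
\sqrt{\mu+T_j}\;[w]^0_{I_j}=\mathcal O\Big(j\sqrt{\alpha_j/s_j}+\sqrt{\omega_j/(\alpha_js_j)}+\omega_{j+1}T_j\Big)=\mathcal O(2^{-j}).
\]
The oscillation of $w$ on $I_j'$ is $\mathcal O(j\alpha_{j-1}+\omega_j)$, which is also summable.
\end{proof}

\subsection{Random noise}

Let $w$ now be a stochastic process with continuous paths, and let $a\geq0$ and $0<\alpha\leq\frac12\leq\beta<1$. We assume that for every $p\geq2$ there is $C_p$ such that
\begin{align}\label{eq:moments}
\Big\|\int_s^t\varphi\,dw\Big\|_{L^p(\Omega)}\leq C_p(1+s)^{-a}\big((t-s)^\alpha+(t-s)^\beta\big)
\end{align}
for all $0\leq s<t$ and all \emph{deterministic} $1$-Lipschitz functions $\varphi:[s,t]\to[-1,1]$. This condition involves no filtration, and it is preserved by deterministic bi-Lipschitz changes of time.

\begin{thm}\label{thm:random}
Assume \eqref{eq:mu} and \eqref{eq:moments}. There is an event of probability one on which the following holds simultaneously for all maximally monotone $M$ with a zero, all $x^*\in\zer M$ and all $Z_0\in\R^n$.
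\begin{enumerate}[(i)]
\item If $a>\beta$, then $X(t)$ converges to a zero of $M$, $V(t)\to0$, and the averages in \eqref{eq:ergodic} are $\mathcal O(1/t)$.
\item If $a\leq\beta$, then these averages are $\mathcal O(t^{2(\beta-a)-1+\delta})$ for every $\delta>0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:conv} and the dyadic subdivision, it suffices to show for each fixed $\delta>0$ that, almost surely,
\begin{align}\label{eq:dyadic}
[w]_{[T,2T]}=\mathcal O\big(T^{\beta-a-1/2+\delta}\big)\qquad\text{along }T=2^j.
\end{align}
Let $F(s,t,\omega):=\int_s^te^{\ii\omega u}dw(u)$ for $T\leq s\leq t\leq2T$ and $|\omega|\leq1/h$. By \eqref{eq:moments},
\begin{align}\label{eq:Fp}
\|F(s,t,\omega)\|_{L^p(\Omega)}\leq C_p'\,T^{\beta-a-1/2}\sqrt{h+t-s}.
\end{align}
By \eqref{eq:moments} with $\varphi=1$ and Theorem~\ref{thm:kolm}, the $\frac\alpha2$-H\"older constants of $w$ on the intervals $[k,k+1]$ have uniformly bounded second moments. By the Borel--Cantelli lemma they are almost surely at most $k$ for large $k$. Integration by parts gives
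\[
F(s,t,\omega)=\Big[e^{\ii\omega u}(w(u)-w(T))\Big]_{u=s}^{u=t}-\ii\omega\int_s^te^{\ii\omega u}(w(u)-w(T))\,du.
\]
Hence, almost surely, moving $(s,t,\omega)$ by a distance $r\leq1$ changes $F$ by $\mathcal O(T^4r^{\alpha/2})$.

Fix $m$ with $m\alpha/2>4+a$, and take a grid of mesh $T^{-m}$ in the parameter set. It has $\mathcal O(T^{3m+2})$ points, and passing to the nearest grid point changes $F$ by $o(T^{-a})$. Choose $p$ with $p\delta>3m+3$. By \eqref{eq:Fp} and Markov's inequality, the probability that $\|F\|>T^{\beta-a-1/2+\delta}\sqrt{h+t-s}$ at some grid point is $\mathcal O(1/T)$. The Borel--Cantelli lemma and \eqref{eq:fourier} give \eqref{eq:dyadic}.
\end{proof}

In particular, the operator and the initial point may depend on the entire noise path. By the Burkholder--Davis--Gundy inequality, an It\^o integral whose progressively measurable integrand is bounded by $C(1+t)^{-a}$ satisfies \eqref{eq:moments} with $\alpha=\beta=\frac12$. This includes state-dependent diffusion terms as in \eqref{eq:SDE}. For fractional noise we obtain the exact threshold.

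\begin{thm}\label{thm:fbm}
Assume \eqref{eq:mu}. Let $B^H$ be an $n$-dimensional fractional Brownian motion with Hurst index $H\in(0,1)$, let $a\geq0$, and let $w(t):=\int_0^t(1+u)^{-a}\,dB^H(u)$.
\begin{enumerate}[(i)]
\item If $a>\max\{H,\frac12\}$, then the conclusion of Theorem~\ref{thm:random}(i) holds.
\item If $a\leq\max\{H,\frac12\}$ and $n\geq2$, then there are two fixed monotone $1$-Lipschitz continuous operators vanishing at $0$ such that, almost surely, no trajectory $X$ of one of them converges.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\psi(u):=(1+u)^{-a}\varphi(u)$ on $[s,t]$ and $\psi:=0$ elsewhere. On $[s,t]$, its supremum norm and Lipschitz constant are $\mathcal O((1+s)^{-a})$. We use Lemma~\ref{lem:var}. For $H\geq\frac12$, each component of $\int\psi\,dB^H$ has variance $\mathcal O\big((1+s)^{-2a}(t-s)^{2H}\big)$. For $H<\frac12$, the square $[s,t]^2$ contributes $\mathcal O\big((1+s)^{-2a}(t-s)\big)$ to the double integral, because $\min\{1,r^2\}|r|^{2H-2}$ is integrable on $\R$. Its complement contributes $\mathcal O\big((1+s)^{-2a}(t-s)^{2H}\big)$. Since these integrals are Gaussian, \eqref{eq:moments} holds with $\alpha=\min\{H,\frac12\}$ and $\beta=\max\{H,\frac12\}$.

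(ii) The first operator is $M=0$. Its trajectories converge exactly when $w$ does. By self-similarity, $w(2T)-w(T)$ has the law of $T^{H-a}\int_1^2(T^{-1}+u)^{-a}\,dB^H(u)$. For $a\leq H$ this does not tend to $0$ in probability, so $w$ diverges almost surely by the zero-one law in Theorem~\ref{thm:gauss}.

It remains to treat $a\leq\frac12$. The second operator is the projection onto the closed convex set
\[
K:=\{v\in\R^n:\ v_1\leq-v_2^2/2,\ v_3=\dots=v_n=0\}.
\]
Suppose that $w$ converges and that some trajectory $X$ of this operator converges. Then $V$ and $Z$ are bounded, and hence so is $\int_0^tV_1$. As $V\in K$, it follows that $V_2\in L^2(\R_+)$. Since $X-V$ is normal to $K$ at $V$, we have $X_2-V_2=(X_1-V_1)V_2$. Thus $Z_2\in L^2(\R_+)$, and therefore
\[
t\mapsto w_2(t+1)-w_2(t)=Z_2(t+1)-Z_2(t)+\int_t^{t+1}V_2
\]
is square-integrable. If this had positive probability, Theorem~\ref{thm:gauss} would give $\int_0^\infty\E|w_2(t+1)-w_2(t)|^2dt<+\infty$. Integration by parts shows that the integrand is asymptotic to $t^{-2a}$, which contradicts $a\leq\frac12$.
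\end{proof}

\section{Discrete time considerations}\label{sec4}

Let $(\xi_k)_{k\geq0}$ be an arbitrary sequence of errors in $\R^n$. It may depend on the iterates in any way. For a finite block $J$ of consecutive integers and for $1\leq K\leq+\infty$, set
\[
[\xi]_J:=\max_{\substack{j,l\in J,\ j\leq l\\ \theta\in\R}}\frac{\big\|\sum_{k=j}^le^{\ii k\theta}\xi_k\big\|}{\sqrt{l-j+1}},\qquad
\eps_K(\xi):=\inf\sum_J\sqrt{|J|}\;[\xi]_J,\qquad
|\xi|_K:=\Big(\sum_{0\leq k<K}\|\xi_k\|^2\Big)^{1/2}.
\]
The infimum runs over the partitions of $\{k:0\leq k<K\}$ into finite blocks. We have
\[
|\xi|_K\leq\eps_K(\xi)\leq\sum_{0\leq k<K}\|\xi_k\|.
\]
Both algorithms will be treated through one lemma. Its hypothesis is a cumulative form of the relative error criterion of Solodov and Svaiter \cite{SS99}.

\begin{lem}\label{lem:disc}
Let $\gamma>0$, $\tau\in[0,1)$, $\nu\geq0$ and $x^*\in\zer M$. Suppose that
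\[
v^k\in\gamma M(y^k),\qquad z^{k+1}=z^k-v^k-\gamma\xi_k,\qquad d^k:=z^k-y^k,
\]
and that $|d-v|_m\leq\tau|d|_m+\nu$ for all finite $m\leq K$. Then
\[
\sup_{k\leq K}\|z^k-x^*\|^2+\sum_{k<K}\langle v^k,y^k-x^*\rangle+|v|_K^2+|d|_K^2\leq\frac{C}{(1-\tau)^2}\big(\|z^0-x^*\|+n^3\gamma\,\eps_K(\xi)+\nu\big)^2,
\]
where $C$ is an absolute constant. If $K=+\infty$ and the right-hand side is finite, then $z^k$ and $y^k$ converge to the same zero of $M$. For a subdifferential, only $\theta=0$ is needed in the definition of $[\xi]_J$.
\end{lem}

\begin{proof}
On $[k,k+1)$ set $X:=y^k$, $V:=v^k$ and $\dot w:=-\gamma\xi_k$, and let $Z$ interpolate the points $z^k$ linearly. We use Proposition~\ref{prop:key} for the operator $\gamma M$ with $h=1$. We have
\[
\int_s^te^{\ii\omega u}dw(u)=-\gamma\int_0^1e^{\ii\omega r}\sum_{k:\ s\leq k+r<t}e^{\ii\omega k}\xi_k\,dr,
\]
and the number of terms in the sum has average $t-s$ over $r\in[0,1]$. Jensen's inequality and \eqref{eq:fourier} give $\eps_{[0,K]}(w)\leq\sqrt2\,\gamma\,\eps_K(\xi)$. Taking $\omega=0$ gives the corresponding bound for $\eps^0$.

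Put $E:=n^3\gamma\,\eps_K(\xi)+\nu$. We may assume that $K$ is finite when proving the estimate. For $m\leq K$ we have $|v|_m\leq2|d|_m+\nu$ and $\gamma|\xi|_m\leq E$. Also $\|Z-X\|\leq\|d^k\|+\|v^k\|+\gamma\|\xi_k\|$ on $[k,k+1)$. Hence $\sqrt Q\leq C(|d|_m+E)$ on $[0,m]$. A direct computation gives
\[
2\int_k^{k+1}\langle V,Z-x^*\rangle\,du=2\langle v^k,y^k-x^*\rangle+\|d^k\|^2-\|d^k-v^k\|^2-\gamma\langle v^k,\xi_k\rangle.
\]
Summing over $k<m$ and using the hypothesis and \eqref{eq:key}, we obtain
\[
\|z^m-x^*\|^2+2\sum_{k<m}\langle v^k,y^k-x^*\rangle+(1-\tau^2)|d|_m^2\leq\|z^0-x^*\|^2+CE\Big(\max_{k\leq m}\|z^k-x^*\|+|d|_m+E\Big).
\]
All terms on the left are nonnegative. If $S^2$ denotes the maximum of the left-hand side over $0\leq m\leq K$, then
\[
S^2\leq\|z^0-x^*\|^2+CE\big(S/\sqrt{1-\tau^2}+E\big).
\]
Thus $S\leq\|z^0-x^*\|+CE/\sqrt{1-\tau^2}$, which proves the estimate. The convergence statement follows from Lemma~\ref{lem:conv} and $d^k\to0$.
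\end{proof}

From now on $M$ is single-valued, monotone and $L$-Lipschitz continuous, and $x^*\in\zer M$.

\subsection{The OGDA method}

With $g^k:=M(x^k)+\xi_k$ for $k\geq0$ and $g^{-1}:=0$, the method reads
\begin{align}\tag{OGDA}\label{eq:ogda}
x^{k+1}:=x^k-2\gamma g^k+\gamma g^{k-1}\qquad\forall k\geq0.
\end{align}

\begin{thm}\label{thm:ogda}
Let $0<\gamma L\leq q<\frac12$. There is a constant $C_q$, depending only on $q$, such that for all $K\geq1$
\[
\frac1K\sum_{k=0}^{K-1}\Big(\langle M(x^k),x^k-x^*\rangle+\gamma\|M(x^k)\|^2\Big)\leq\frac{C_q}{\gamma K}\big(\|x^0-x^*\|+n^3\gamma\,\eps_K(\xi)\big)^2.
\]
If $\eps_\infty(\xi)<+\infty$, then $x^k$ converges to a zero of $M$.
\end{thm}

\begin{proof}
Put $y^k:=x^k$, $z^k:=x^k+\gamma g^{k-1}$ and $v^k:=\gamma M(x^k)$. Then $z^0=x^0$, $z^{k+1}=z^k-v^k-\gamma\xi_k$ and $d^k=\gamma g^{k-1}$. For $r^k:=d^k-v^k$ and $k\geq0$ we have
\[
r^{k+1}=\gamma\big(M(x^k)-M(x^{k+1})\big)+\gamma\xi_k,\qquad x^{k+1}-x^k=-d^{k+1}+r^k-\gamma\xi_k.
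\]
Hence $\|r^{k+1}\|\leq q(\|d^{k+1}\|+\|r^k\|)+\frac32\gamma\|\xi_k\|$. Moreover, $\|r^0\|\leq\frac12\|x^0-x^*\|$. Minkowski's inequality gives
\[
|r|_m\leq\frac q{1-q}|d|_m+\|x^0-x^*\|+3\gamma|\xi|_K\qquad\forall m\leq K.
\]
Since $q/(1-q)<1$ and $|\xi|_K\leq\eps_K(\xi)$, Lemma~\ref{lem:disc} applies.
\end{proof}

\subsection{The EG method}

With a second arbitrary error sequence $(\eta_k)_{k\geq0}$, the method reads
\begin{align}\tag{EG}\label{eq:eg}
y^k:=x^k-\gamma\big(M(x^k)+\eta_k\big),\qquad x^{k+1}:=x^k-\gamma\big(M(y^k)+\xi_k\big)\qquad\forall k\geq0.
\end{align}

\begin{thm}\label{thm:eg}
Let $0<\gamma L\leq q<1$. There is a constant $C_q$, depending only on $q$, such that for all $K\geq1$
\[
\frac1K\sum_{k=0}^{K-1}\Big(\langle M(y^k),y^k-x^*\rangle+\gamma\|M(y^k)\|^2\Big)\leq\frac{C_q}{\gamma K}\big(\|x^0-x^*\|+n^3\gamma\,\eps_K(\xi)+\gamma|\eta|_K\big)^2.
\]
If $\eps_\infty(\xi)<+\infty$ and $\sum_k\|\eta_k\|^2<+\infty$, then $x^k$ and $y^k$ converge to the same zero of $M$.
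\end{thm}

\begin{proof}
Put $z^k:=x^k$ and $v^k:=\gamma M(y^k)$. Then $d^k-v^k=\gamma(M(x^k)-M(y^k))+\gamma\eta_k$, so $|d-v|_m\leq q|d|_m+\gamma|\eta|_K$ for $m\leq K$. Lemma~\ref{lem:disc} applies.
\end{proof}

\begin{rmk}
(a) Let $(r_k)$ be the Rudin--Shapiro sequence of signs. Its exponential sums over any block $J$ are $\mathcal O(\sqrt{|J|})$, uniformly in the frequency \cite{Bal19}. By Abel summation on dyadic blocks, the errors $\xi_k=(1+k)^{-a}r_ku$, with $u\in\R^n\setminus\{0\}$, satisfy $\eps_\infty(\xi)<+\infty$ for every $a>\frac12$. They are deterministic, and not absolutely summable for $a\leq1$.

(b) Let $(\xi_k)$ be a fixed centered stationary Gaussian sequence whose covariance at lag $k$ is $\mathcal O(k^{2H-2})$, where $\frac12<H<1$. Its exponential sums over a block $J$ have $L^p$ norm $\mathcal O(|J|^H)$, uniformly in $\theta$. The grid argument of Theorem~\ref{thm:random}, with only $\theta$ to be discretized, gives $\eps_K(\xi)=\mathcal O(K^{H+\delta})$ almost surely for every $\delta>0$. With $\gamma=K^{-H}/(4L)$, Theorem~\ref{thm:ogda} bounds the averaged gap after $K$ steps by $\mathcal O(K^{H-1+\delta})$ for every $\delta>0$. Up to $K^\delta$, this is the order of the standard bound for the sample mean of the noise itself.
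\end{rmk}

\appendix
\section{Appendix}

We state the standard probabilistic results used in Section~\ref{sec3}.

\begin{thm}[Kolmogorov; see {\cite[Chapter I]{RY99}}]\label{thm:kolm}
Let $Y$ be a continuous $\R^n$-valued process on $[0,1]$ with $\|Y(t)-Y(s)\|_{L^p(\Omega)}\leq C|t-s|^\alpha$, and let $0<\alpha'<\alpha-\frac1p$. Then the $L^p$ norm of the $\alpha'$-H\"older constant of $Y$ is bounded in terms of $C,p,\alpha,\alpha'$ only.
\end{thm}

\begin{thm}[Zero-one law and Fernique's theorem; see {\cite[Chapter 2]{Bog98}}]\label{thm:gauss}
Under a centered Gaussian measure on $C(\R_+;\R^n)$, every Borel linear subspace has measure $0$ or $1$. Every Borel seminorm with values in $[0,+\infty]$ that is finite almost everywhere has a finite second moment.
\end{thm}

\begin{lem}[see \cite{PT00}]\label{lem:var}
Let $B^H$ be a scalar fractional Brownian motion, and let $\psi$ be Lipschitz continuous on a compact interval and zero outside it. Then $\int\psi\,dB^H$ is a centered Gaussian variable. Its variance is $\int\psi^2$ for $H=\frac12$, and
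\[
H(2H-1)\iint_{\R^2}\frac{\psi(u)\psi(u')}{|u-u'|^{2-2H}}\,du\,du'\quad\text{for }H>\tfrac12,\qquad
\frac{H(1-2H)}2\iint_{\R^2}\frac{(\psi(u)-\psi(u'))^2}{|u-u'|^{2-2H}}\,du\,du'\quad\text{for }H<\tfrac12.
\]
\end{lem}

\begin{thebibliography}{99}
\small

\bibitem{AB12} V. Anantharam, V. S. Borkar, Stochastic approximation with long range dependent and heavy tailed noise, \emph{Queueing Syst.} 71 (2012), 221--242.

\bibitem{AS11} H. Attouch, B. F. Svaiter, A continuous dynamical Newton-like approach to solving monotone inclusions, \emph{SIAM J. Control Optim.} 49 (2011), 574--598.

\bibitem{Bal19} P. Balister, Bounds on Rudin--Shapiro polynomials of arbitrary degree, arXiv:1909.08777 (2019).

\bibitem{Bog98} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{BS24} R. I. Bo\cb{t}, C. Schindler, On a stochastic differential equation with correction term governed by a monotone and Lipschitz continuous operator, arXiv:2404.17986 (2024).

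\bibitem{BS25} R. I. Bo\cb{t}, C. Schindler, Long-time analysis of stochastic heavy ball dynamics for convex optimization and monotone equations, arXiv:2510.02951 (2025).

\bibitem{Cep98} E. C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann. Probab.} 26 (1998), 500--532.

\bibitem{Com01} P. L. Combettes, Quasi-Fej\'erian analysis of some optimization algorithms, in: \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001, 115--152.

\bibitem{CCP26} D. Cortild, C. Cartis, J. Peypouquet, Stochastic Krasnoselskii--Mann iterations: convergence without uniformly bounded variance, arXiv:2604.22581 (2026).

\bibitem{DPZ92} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.

\bibitem{FP26} A. Freund, N. Pischke, Effective rates for continuous-time quasi-Fej\'er monotone dynamical systems, arXiv:2603.23708 (2026).

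\bibitem{GPS26} J. G. Garrido, P. P\'erez-Aros, M. Staudigl, Stochastic differential inclusions driven by maximal monotone operators with empty interiors, arXiv:2602.23145 (2026).

\bibitem{GCP88} K. Glover, R. F. Curtain, J. R. Partington, Realisation and approximation of linear infinite-dimensional systems with error bounds, \emph{SIAM J. Control Optim.} 26 (1988), 863--898.

\bibitem{HIMM20} Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos, Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling, \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).

\bibitem{KC78} H. J. Kushner, D. S. Clark, \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}, Springer, 1978.

\bibitem{LMT26} B. K. Le, B. S. Mordukhovich, M. A. Th\'era, Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions, arXiv:2606.01536 (2026).

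\bibitem{Lew78} D. R. Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.} 63 (1978), 207--212.

\bibitem{MFA} R. Maulen-Soto, J. Fadili, H. Attouch, An SDE perspective on stochastic convex optimization, arXiv:2207.02750 (2022).

\bibitem{Pag96} F. Paganini, A set-based approach for white noise modeling, \emph{IEEE Trans. Automat. Control} 41 (1996), 1453--1465.

\bibitem{PT00} V. Pipiras, M. S. Taqqu, Integration questions related to fractional Brownian motion, \emph{Probab. Theory Related Fields} 118 (2000), 251--291.

\bibitem{RY99} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{Roc76} R. T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{SS99} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

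\bibitem{Tad15} V. B. Tadi\'c, Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, \emph{Stochastic Process. Appl.} 125 (2015), 1715--1755.

\bibitem{TCS26} R. Tamizholi, S. Chandak, R. Singh, Optimal last-iterate bounds for nonexpansive stochastic approximation, arXiv:2611.13846 (2026).

\bibitem{TS80} R. Temam, G. Strang, Functions of bounded deformation, \emph{Arch. Ration. Mech. Anal.} 75 (1980), 7--21.

\bibitem{WCK96} I.-J. Wang, E. K. P. Chong, S. R. Kulkarni, Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms, \emph{Adv. in Appl. Probab.} 28 (1996), 784--801.

\bibitem{YL26} T. Yoon, N. Loizou, On same-sample and independent-sample stochastic extragradient for monotone variational inequalities, arXiv:2608.06182 (2026).

\end{thebibliography}

\end{document}
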